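# Relative Generalization Bounds for Buffered AUC in Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Norton and Uryasev used algorithmic stability to bound the true Buffered AUC (bAUC) of the RankSVM in terms of its empirical bAUC. Their bound, like the sharper stability bounds proved since, contains an additive stability term that does not decrease as the training performance improves. We show that for bAUC this term can be multiplied by the level of the empirical error, where the error is one minus empirical bAUC. The new bound holds with high probability for every algorithm with stable scores, for any class sizes and for any threshold of Generalized bAUC. For the RankSVM, it can improve the best known rates by a power of the sample size. We prove that the bound is optimal up to a constant, jointly in all parameters, among stable algorithms. At a fixed confidence level, it is also optimal for the RankSVM itself. The main tool is a concentration inequality for stable functions whose support is small but depends on the data.

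**Keywords** Buffered AUC · Buffered Probability of Exceedance · Support Vector Machine · Algorithmic Stability · Generalization

## 1 Introduction

In binary classification, a scoring function is often judged by how it ranks positive examples against negative ones. The Area Under the ROC Curve (AUC) counts the correctly ranked pairs. Norton and Uryasev [13] used Buffered Probability of Exceedance (bPOE) to define Buffered AUC (bAUC), a lower bound on AUC that also reflects the size of the ranking errors. They showed that the RankSVM maximizes a generalized form of this metric. In their Proposition 8, they used the stability theory of [1] to show that its empirical bAUC carries over to unseen data. This paper strengthens that proposition.

Stability bounds have since improved considerably. A factor equal to the square root of the sample size was reduced to logarithmic factors in [4, 2], and in [9] for pairwise losses. The sampling term was adapted to small training error in [8]. Nguyen-Cung and Nguyen [11, 12] removed the last logarithm of the sample size, and their bound is optimal for uniformly stable losses [3, 12]. For linear predictors in a Hilbert space, [10] gives a stability term with a better dependence on the confidence level.

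In all of these results, the stability parameter is added to the empirical loss. This is unavoidable for a fixed loss, because an algorithm can lower the loss on every training point by that amount. The guarantees therefore stop improving once the training error falls below the stability parameter.

We show that bAUC has no such floor. Its definition includes a minimization over the scale of the scores, so a small shift of the ranking errors changes bPOE only by a small relative amount. For expected risk, related multiplicative bounds come from leave-one-out arguments [15]. The difficulty is to obtain a relative bound with high probability and with the optimal sampling term. Only the few pairs in the tail of the error distribution should pay for instability, but the identity of these pairs depends on the sample. We resolve this with a moment argument based on elementary symmetric polynomials.

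Section 2 recalls bAUC, the RankSVM and the existing bounds. Section 3 states the new bounds, and Section 4 gives matching lower bounds. Section 5 concludes. The longer proofs are in the appendices.

## 2 The bAUC Performance Metric and the RankSVM

### 2.1 Defining True and Empirical bAUC

Let $X^+,X^-$ be independent random vectors with supports $\mathscr X^+,\mathscr X^-\subseteq\mathbb R^n$. The training set $S$ consists of $m^+$ and $m^-$ independent copies of them, and $m=\min\{m^+,m^-\}$. A deterministic, measurable algorithm returns a bounded scoring function $h_S$. Its ranking error is $\xi_S=h_S(X^-)-h_S(X^+)$ on a new pair and $\xi_{ij}=h_S(X_j^-)-h_S(X_i^+)$ on a training pair.

By the bPOE formula [13, Proposition 1], Generalized bAUC at threshold $z$ satisfies

$$1-bAUC_z(h_S)=\inf_{a\ge0}E[a(\xi_S-z)+1]^+, \tag{1}$$

where $S$ is held fixed. Ordinary bAUC is the case $z=0$. The empirical counterpart is

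$$\hat p=1-\widehat{bAUC}_z(h_S)=\min_{a\ge0}\frac1{m^+m^-}\sum_{i,j}[a(\xi_{ij}-z)+1]^+. \tag{2}$$

Let $\bar a$ be the smallest minimizer in (2). We study the gap

$$\Delta=\widehat{bAUC}_z(h_S)-bAUC_z(h_S).$$

Throughout, $\rho\in(0,1)$ is a failure probability and $t=\ln(\mathrm e/\rho)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.2 Stability of the RankSVM

**Definition 1.** *For $\beta>0$, an algorithm is $\beta$-stable if replacing one training point changes the ranking error of every pair in $\mathscr X^+\times\mathscr X^-$ by at most $\beta$.*

The RankSVM returns $h_S(x)=w_S^Tx$, where

$$w_S=\operatorname*{argmin}_w\ \frac1{m^+m^-}\sum_{i,j}[1-w^T(X_i^+-X_j^-)]^++\lambda\|w\|^2 . \tag{3}$$

We use the assumptions of [13]. The function $\|\cdot\|^2$ is differentiable and $r$-strongly convex with respect to $\|\cdot\|$, and $\mathscr X^\pm$ lie in dual-norm balls of radii $R^\pm$ about the origin. Put $R=R^++R^-$ and $\kappa=R^2/\lambda$.

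Replacing a point changes at most a fraction $1/m$ of the pairs. Adding the strong convexity inequalities at the two minimizers gives $\lambda r\|w_S-w_{S'}\|^2\le 2R\|w_S-w_{S'}\|/m$. Comparing $w_S$ with $w=0$ gives $\lambda\|w_S\|^2\le\min\{1,R\|w_S\|\}$. Hence the RankSVM satisfies

$$\beta=\frac{2\kappa}{rm},\qquad |\xi_S|\le R\|w_S\|\le\min\{\kappa,\sqrt\kappa\}. \tag{4}$$

### 2.3 Existing Bounds

For $z=0$ and $\rho\le1/2$, the bound on $\Delta$ in [13, Proposition 8] has order

$$\bar a\beta\sqrt{(m^++m^-)t}+(1+\bar a\sqrt\kappa)\sqrt{\frac{t}{m^++m^-}}. \tag{5}$$

The results of [10, 12] concern a single i.i.d. sample and a fixed loss. Suppose we grant their extension to pairs and to the data-dependent scale $\bar a$. If $M$ bounds the loss in (1), then [12] gives the order

$$\bar a\beta t+\sqrt{\frac{M\hat pt}{m}}+\frac{Mt}{m}. \tag{6}$$

For Hilbert norms, the stability term in [10] is $\bar a\beta\sqrt t$. Each of these bounds has order at least $\bar a\beta$, even when $\hat p=0$.

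## 3 Relative Generalization Bounds for bAUC

### 3.1 Bounds for Stable Algorithms

Our main result multiplies the first term of (6) by the level of the empirical error.

**Proposition 1.** *Consider a $\beta$-stable algorithm, and fix $z\in\mathbb R$ and $p\in[0,1]$. Let $B_S\ge0$ be a measurable function of $S$ with $\xi_S-z\le B_S$ on $\mathscr X^+\times\mathscr X^-$, and put $M=1+\bar aB_S$. With probability at least $1-\rho$, if $\hat p\le p$ and $\bar a\beta t\le1/48$, then*

$$bAUC_z(h_S)\ \ge\ \widehat{bAUC}_z(h_S)-C\left(p\,\bar a\beta t+\sqrt{\frac{Mpt}{m}}+\frac{Mt}{m}\right). \tag{7}$$

*Proof.* See Appendix B. □

The condition $\bar a\beta t\le1/48$ excludes only cases in which (5) and (6) are at least of constant order. The proof accounts for the dependence of $\bar a$ on the data.

The level $p$ may also be chosen after seeing the data. Apply the proposition with $p=2^{-k}$ for $0\le k\le\lceil\log_2m\rceil$, and select a level between $\hat p$ and $2\hat p+1/m$. This gives (7) with $p=\hat p$, provided $t$ is increased throughout by $\ln(2+\log_2m)$.

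### 3.2 Bounds for the RankSVM

**Proposition 2.** *Under the assumptions of Section 2.2, fix $p\in[0,1]$, take $z=0$, and put $M=1+\bar aR\|w_S\|$. With probability at least $1-\rho$, if $\widehat{bAUC}(w_S)\ge1-p$ and $96\bar aR^2t\le r\lambda m$, then*

$$bAUC(w_S)\ \ge\ \widehat{bAUC}(w_S)-C\left(p\,\frac{\bar aR^2t}{r\lambda m}+\sqrt{\frac{Mpt}{m}}+\frac{Mt}{m}\right).$$

*Proof.* Combine Proposition 1 with (4). □

The same lower bound holds for AUC, since $AUC\ge bAUC$.

To illustrate the gain, take the Euclidean norm, $R=1$, $\lambda=m^{-4/5}$ and a fixed $\rho$, and suppose $\bar a\le10$. The bounds on $\Delta$ have the following orders.

| Empirical error | Bound (5) | Bounds of [10, 12] | Proposition 2 |
|---|---|---|---|
| $\hat p\le m^{-1/5}$ | vacuous | $m^{-1/5}$ | $m^{-2/5}$ |
| $\hat p=0$ | vacuous | $m^{-1/5}$ | $m^{-3/5}$ |

If instead $\lambda=K/m$ for a sufficiently large constant $K$, none of the bounds in Section 2.3 tends to zero. Proposition 2 still gives $O(m^{-1/2})$ when $\hat p=0$.

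## 4 Optimality of the Bounds

In this section, $z=0$, $m\ge8$, $t\ge54$ and $p\in[0,1]$. The class sizes are otherwise arbitrary. We first show that no term of (7) can be improved for stable algorithms.

**Proposition 3.** *Let $A,B,\beta>0$ satisfy $A\beta t\le1$ and $M:=AB\ge10$. There are class distributions and a $\beta$-stable algorithm with $\xi_S\le B$ such that, with probability at least $\rho$, we have $\bar a\le A$, $\hat p\le p$ and*

$$\Delta\ge c\min\left\{1,\ pA\beta t+\sqrt{\frac{Mpt}{m}}+\frac{Mt}{m}\right\}.$$

*Proof.* See Appendix C. □

All three terms also occur for the RankSVM itself.

**Proposition 4.** *Let $r\in[1/m,2]$, and let $R,\lambda,A>0$ satisfy $10\max\{1,1/\kappa\}\le A\le rm/\kappa$. Put $M=A\min\{\kappa,\sqrt\kappa\}$. There are a dimension, a norm and class distributions satisfying the assumptions of Section 2.2 such that, with probability at least $\rho$, the RankSVM has $\bar a\le A$, $\hat p\le p$ and*

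$$\Delta\ge c\min\left\{1,\ p\,\frac{AR^2}{r\lambda m}+\sqrt{\frac{Mpt}{m}}+\frac{Mt}{m}\right\}.$$

*Proof.* See Appendix C. □

On their common range, Propositions 2 and 4 determine the worst-case order of the gap for every $p$ at a fixed confidence level. In particular, both rates in the last column of the table are attained. When $p\le r\min\{1,\kappa^{-1/2}\}$, the third term dominates the first, so the bounds match uniformly in the confidence level as well.

For larger $p$, a factor $t$ separates the first terms of the two RankSVM bounds, and we do not close this gap. Likewise, our stability term improves on that of [10] only when $p<t^{-1/2}$. We have not optimized the constants.

## 5 Conclusion

For bAUC, the cost of instability is proportional to the empirical error. This removes the additive floor from earlier generalization bounds and gives faster rates when the RankSVM ranks its training data well. The resulting bound has the optimal order among stable algorithms and, at fixed confidence, for the RankSVM.

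## 6 Appendix A: A Tail Bound on the Discrete Cube

Let $e_j(x)$ be the $j$th elementary symmetric polynomial of $x\in\mathbb R^N$, with $e_0=1$. Distances between sign vectors are Hamming distances, and vectors at distance one are called adjacent.

The next result allows the sensitivities $\delta_i$ to vary over the cube, whereas those in [2, 11, 12] are fixed in advance. Its proof uses a determinant identity of the kind underlying multivariate Lagrange inversion [5]. The identity serves as a discrete substitute for the Gaussian change of variables formula of [14].

**Proposition 5.** *Let $q\ge2$ be even and let $g:\{\pm1\}^N\to\mathbb R^N$. Assume that for every $\sigma$:*

*(a) $\max_i|g_i(\sigma)|\le1/2$ and $\sum_ig_i(\sigma)^2\le q$;*

*(b) there are numbers $\delta_i(\sigma)$ with $\sum_i\delta_i(\sigma)\le1/12$ such that $|g_i(\sigma')-g_i(\sigma'')|\le\delta_i(\sigma)$ for all $i$ and all adjacent $\sigma',\sigma''$ within distance $q$ of $\sigma$.*

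*If $\sigma$ is uniform, then $|\sum_i\sigma_ig_i(\sigma)|\le2\mathrm e^7q$ with probability at least $1-\mathrm e^{-q}$.*

*Proof.* By (a), we may assume $N\ge q$. Put

$$x_i=\sigma_ig_i(\sigma),\qquad G=\sum_ix_i,\qquad \mathcal N(x)=\max_{0\le j\le q}|e_j(x)|.$$

**Step 1: Comparing $\mathcal N$, $e_q$ and $G$.** Suppose $G\ge4q$. Newton's identities state that

$$je_j=Ge_{j-1}+\sum_{l=2}^j(-1)^{l-1}\Big(\sum_ix_i^l\Big)e_{j-l}.$$

By (a), $\sum_{l\ge2}\sum_i|x_i|^l\le2q$. Thus, if $0<e_0\le\dots\le e_{j-1}$ and $j\le q$, then $e_j\ge(G-2q)e_{j-1}/j\ge(G/2q)e_{j-1}$. Induction, together with the symmetry $x\mapsto-x$ and the fact that $q$ is even, gives

$$|G|\ge4q\ \Longrightarrow\ \mathcal N(x)=e_q(x)\ge(|G|/2q)^q. \tag{8}$$

If $|G|<4q$, then $\prod_i|1+\zeta x_i|\le\exp(|G|+q/2)\le\mathrm e^{5q}$ for complex $\zeta$ with $|\zeta|=1$. Cauchy's estimate then gives $\mathcal N(x)\le\mathrm e^{5q}$. In both cases,

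$$\mathcal N(x)\le e_q(x)+2\mathrm e^{5q}. \tag{9}$$

**Step 2: Perturbing $\mathcal N$.** Let $x$ be any point of $[-\frac12,\frac12]^N$, and let $x_{-i}$ omit coordinate $i$. For $1\le j\le q$,

$$|e_{j-1}(x_{-i})|=\Big|\sum_{l=0}^{j-1}(-x_i)^le_{j-1-l}(x)\Big|\le2\mathcal N(x).$$

Changing $x_i$ by $s$ changes $e_j(x)$ by $s\,e_{j-1}(x_{-i})$. Changing one coordinate at a time therefore yields

$$\mathcal N(x')\le\exp(2\|x'-x\|_1)\,\mathcal N(x)\qquad\text{for }x,x'\in[-\tfrac12,\tfrac12]^N. \tag{10}$$

**Step 3: An identity.** Extend each $g_i$ to a multilinear polynomial of $v\in[-1,1]^N$. Write $\mathcal J_J=\det(\partial_jg_i)_{i,j\in J}$, with $\mathcal J_\emptyset=1$. For every nonempty index set $I$, we claim that

$$\sum_{J\subseteq I}(-1)^{|J|}\Big(\prod_{j\in I\setminus J}\partial_j\Big)\Big[\mathcal J_J\prod_{i\in I\setminus J}g_i\Big]=0. \tag{11}$$

Hold the coordinates outside $I$ fixed. First consider the functions $g_i=\exp(\sum_{j\in I}b_{ij}v_j)$, and put $c_j=\sum_{i\in I}b_{ij}$. The left side of (11) is $\prod_{i\in I}g_i$ times

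$$\sum_{J\subseteq I}(-1)^{|J|}\det(b_{ij})_{i,j\in J}\prod_{j\in I\setminus J}c_j=\det(\operatorname{diag}(c)-b).$$

This determinant vanishes because every column sums to zero. Differentiating in the parameters $b_{ij}$ at zero proves (11) for monomials. Linearity in each $g_i$ then proves it for polynomials.

**Step 4: The moment bound.** Let $v^J$ be $\sigma$ with the coordinates in $J$ replaced by independent uniform variables on $[-1,1]$. Put $x_i^J=\sigma_ig_i(v^J)$ for $i\notin J$, and $x_i^J=0$ for $i\in J$.

Average (11) over $v_I\in[-1,1]^I$ and over signs outside $I$, using $\frac12\int_{-1}^1F'=E[\sigma_jF(\sigma_j)]$ in each coordinate of $I\setminus J$. Summing over all $I$ of size $q$ gives

$$E\,e_q(x)=-\sum_{1\le|J|\le q}(-1)^{|J|}E\big[\mathcal J_J(v^J)\,e_{q-|J|}(x^J)\big].$$

Let $|J|=d\le q$. The point $v^J$ lies in a face whose vertices are within distance $d$ of $\sigma$. By multilinearity and (b), $|\partial_jg_i(v^J)|\le\delta_i(\sigma)/2$ for $j\in J$, and $|g_i(v^J)-g_i(\sigma)|\le d\,\delta_i(\sigma)$. Consequently,

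$$|\mathcal J_J(v^J)|\le d!\,2^{-d}\prod_{i\in J}\delta_i(\sigma),\qquad \|x^J-x\|_1\le\frac d{12}+\frac d2\le d.$$

Since $d!\sum_{|J|=d}\prod_{i\in J}\delta_i(\sigma)\le12^{-d}$, inequality (10) gives

$$E\,e_q(x)\le\sum_{d\ge1}(\mathrm e^2/24)^d\,E\mathcal N(x)\le\tfrac12E\mathcal N(x).$$

By (9), $E\mathcal N(x)\le4\mathrm e^{5q}$. Now (8) and Markov's inequality give $P(|G|>2\mathrm e^7q)\le4\mathrm e^{-2q}\le\mathrm e^{-q}$. □

## 7 Appendix B: Proof of Proposition 1

### 7.1 The Doubled Sample

We use the classical double sample construction. Fix two candidates $x^+_{i,\alpha}$, $\alpha=\pm1$, for each positive training point, and two candidates $x^-_{j,\alpha'}$ for each negative one. Let $\Omega$ be the set of index tuples $(i,\alpha,j,\alpha')$, with uniform measure $\mu$. We write $\mu f$ for the mean of $f$, and take norms of functions with respect to $\mu$.

A uniform sign vector $\sigma=(\varepsilon,\varepsilon')$ selects the training points $x^+_{i,\varepsilon_i}$ and $x^-_{j,\varepsilon'_j}$. Let $P_\sigma$ be uniform on the selected pairs. Its density with respect to $\mu$ is $(1+\alpha\varepsilon_i)(1+\alpha'\varepsilon'_j)$. Hence

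$$D_\sigma f:=P_\sigma f-\mu f=\mu\big[f\,\alpha\varepsilon_i(1+\alpha'\varepsilon_j')\big]+\mu\big[f\,\alpha'\varepsilon_j'\big],\qquad |D_\sigma f|\le3\mu|f|. \tag{12}$$

A family of functions $f_\sigma$ on $\Omega$ is *$b$-stable* if $\|f_\sigma-f_{\sigma'}\|_\infty\le b$ for adjacent $\sigma,\sigma'$. Until Section 7.4, probabilities refer only to $\sigma$, and $q\ge2$ is an even integer.

**Proposition 6.** *Let $b,\pi>0$. Let $f_\sigma\ge0$ be $b$-stable, with $\mu(f_\sigma>0)\le\pi$ for every $\sigma$. With probability at least $1-2\mathrm e^{-q}$,*

$$|D_\sigma f_\sigma|\le Cb\pi q+C\sqrt{q/m}\,\min\Big\{\sqrt\pi\,\|f_\sigma\|_\infty,\ \|f_\sigma\|_2+\sqrt{q/m}\,\|f_\sigma\|_\infty\Big\}.$$

*Proof.* We have $\mu f_\sigma\le\sqrt\pi\|f_\sigma\|_2$ and $\|f_\sigma\|_2\le\sqrt\pi\|f_\sigma\|_\infty$. If $\pi<q/m$, the claim follows from (12). Assume therefore that $\pi\ge q/m$. It suffices to prove $|D_\sigma f_\sigma|\le Cq\theta_\sigma$, where

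$$\theta_\sigma=b\pi+\frac{\|f_\sigma\|_2}{\sqrt{qm}}+\frac{\|f_\sigma\|_\infty}{m}.$$

Put $\tilde f_\sigma=[f_\sigma-qb]^+$. By (12), $|D_\sigma(f_\sigma-\tilde f_\sigma)|\le3qb\pi$, so it remains to bound $D_\sigma\tilde f_\sigma$.

Between adjacent sign vectors, $\theta$ changes by at most

$$b\sqrt{2\pi/(qm)}+b/m\le\eta:=3b\sqrt{\pi/(qm)}.$$

Note that $q\eta\le3b\pi$. Thus every $\sigma'$ within distance $q$ of $\sigma$ satisfies $\theta_\sigma\le4\theta_{\sigma'}$. It also satisfies $\tilde f_{\sigma'}\le f_\sigma$. For adjacent $\sigma',\sigma''$ in this ball, it follows that

$$\left|\frac{\tilde f_{\sigma'}}{\theta_{\sigma'}}-\frac{\tilde f_{\sigma''}}{\theta_{\sigma''}}\right|\le F_\sigma:=\frac{\mathbf 1\{f_\sigma>0\}}{\pi}+\frac{4\eta f_\sigma}{b\pi\theta_\sigma}.$$

Since $\mu f_\sigma\le\sqrt{\pi qm}\,\theta_\sigma$, we have $\mu F_\sigma\le13$.

Condition on $\varepsilon'$ in the first term of (12), and on $\varepsilon$ in the second. Each term of $D_\sigma\tilde f_\sigma$ then has the form $\sum_{i=1}^N\sigma_i\,\mu[\tilde f_\sigma k_i]$, where the sum runs over the $N\ge m$ free signs. The functions $k_i$ are fixed, satisfy $|k_i|\le2$, and have disjoint supports of measure at most $1/N$. Set

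$$g_i(\sigma)=\frac{\mu[\tilde f_\sigma k_i]}{312\,\theta_\sigma},\qquad \delta_i(\sigma)=\frac{\mu[F_\sigma|k_i|]}{312}.$$

Then $|g_i|\le2/312$ and $\sum_i\delta_i\le26/312=1/12$. By Cauchy–Schwarz, $\sum_ig_i^2\le4\|f_\sigma\|_2^2/(312^2m\theta_\sigma^2)\le q$. Proposition 5 bounds each of the two terms by $Cq\theta_\sigma$, with failure probability at most $\mathrm e^{-q}$. □

### 7.2 Comparing Quantiles

For a probability measure $\nu$ on $\Omega$ and $u\in[0,1]$, define

$$Q_u(y;\nu)=\min\{\gamma\ge\min\nolimits_\Omega y:\ \nu(y>\gamma)\le u\}.$$

This quantile is 1-Lipschitz in $y$ for the supremum norm, and $\nu(y\ge Q_u)\ge u$. The following result transfers quantiles from the selected pairs to all pairs. Its proof is a leave-several-out moment argument, a device also used for stable compression schemes [16].

**Proposition 7.** *Let $y_\sigma$ be $\beta$-stable and put $\pi=\min\{1,16(p+q/m)\}$. With probability at least $1-3\mathrm e^{-q}$,*

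$$Q_\pi(y_\sigma;\mu)\le Q_p(y_\sigma;P_\sigma)+4q\beta.$$

*Proof.* The case $\pi=1$ is immediate. Otherwise, all quantile levels used below are less than one.

Fix $\varepsilon'$ and $0\le u\le3p+4q/m$. Write $\nu_\varepsilon=P_{(\varepsilon,\varepsilon')}$, $y_\varepsilon=y_{(\varepsilon,\varepsilon')}$ and $Q_u^\varepsilon=Q_u(y_\varepsilon;\nu_\varepsilon)$. Let $\Omega_i$ be the set of tuples with first index $i$, and put

$$x_i(\varepsilon)=\nu_{-\varepsilon}\big(\Omega_i\cap\{y_\varepsilon>Q_u^\varepsilon+2q\beta\}\big),\qquad x_i'(\varepsilon)=\nu_\varepsilon\big(\Omega_i\cap\{y_\varepsilon>Q^\varepsilon_{u+q/m}\}\big).$$

Let $\varepsilon^I$ be $\varepsilon$ with a set $I$ of $q$ signs reversed. This reversal moves mass at most $q/m$ and changes $y$ by at most $q\beta$, so $Q^{\varepsilon^I}_{u+q/m}\le Q_u^\varepsilon+q\beta$. For $i\in I$, the measures $\nu_{\varepsilon^I}$ and $\nu_{-\varepsilon}$ agree on $\Omega_i$. Therefore $x_i(\varepsilon)\le x_i'(\varepsilon^I)$ for $i\in I$.

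Multiply over $i\in I$, take expectations, and sum over $I$. Since $0\le x_i\le1/m$ and $\sum_ix_i'\le u+q/m$, we obtain

$$E\Big(\Big[\sum_ix_i-\frac qm\Big]^+\Big)^q\le q!\,E\,e_q(x)\le q!\,E\,e_q(x')\le\Big(u+\frac qm\Big)^q.$$

By Markov's inequality, $\sum_ix_i\le3u+4q/m$ with probability at least $1-\mathrm e^{-q}$. On this event,

$$Q_{3u+4q/m}(y_\varepsilon;\nu_{-\varepsilon})\le Q_u^\varepsilon+2q\beta.$$

The argument applies to either class, with any fixed selection from the other class. Use it with $u=p$ to pass from $P_{(\varepsilon,\varepsilon')}$ to $P_{(-\varepsilon,\varepsilon')}$ and to $P_{(\varepsilon,-\varepsilon')}$. Use it with $u=3p+4q/m$ to pass from $P_{(-\varepsilon,\varepsilon')}$ to $P_{(-\varepsilon,-\varepsilon')}$.

Each of these four measures then gives mass at most $9p+16q/m\le\pi$ to $\{y_\sigma>Q_p(y_\sigma;P_\sigma)+4q\beta\}$. Their average is $\mu$. □

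### 7.3 A Bound Uniform in the Scale

**Proposition 8.** *Let $y_\sigma$ be $\beta$-stable, let $\pi\in(0,1]$, and put $B=\|[y_\sigma]^+\|_\infty$. With probability at least $1-7\mathrm e^{-q}$, every $\gamma$ with $Q_\pi(y_\sigma;\mu)\le\gamma<0$ satisfies*

$$|D_\sigma[y_\sigma-\gamma]^+|\le C\left(\beta\pi q+|\gamma|\sqrt{\frac{\pi q}m}+\sqrt{\frac{Bq\,\mu[y_\sigma-\gamma]^+}{m}}+\frac{Bq}m\right).$$

*Proof.* Write $y=y_\sigma$ and $Q_u=Q_u(y;\mu)$. Decompose

$$[y-\gamma]^+=[y]^++H_\gamma,\qquad H_\gamma=\min\{[y-\gamma]^+,|\gamma|\}.$$

The family $[y-\max\{Q_\pi,0\}]^+$ is $2\beta$-stable and has support of measure at most $\pi$. It equals $[y]^+$ whenever $Q_\pi<0$. Since $\|[y]^+\|_2^2\le B\mu[y-\gamma]^+$, Proposition 6 gives the required bound for $[y]^+$, with failure probability at most $2\mathrm e^{-q}$.

We treat $H_\gamma$ by chaining over quantiles. Put $\gamma_0=0$ and $\gamma_u=\min\{Q_u,0\}$ for $0<u\le\pi$. The nodes of level $j\ge0$ are the $\gamma_u$ with $u=l\pi2^{-j}$, $0\le l\le2^j$. Each node changes by at most $\beta$ when one sign changes. The set on which $y$ lies strictly between two consecutive nodes of level $j$ has measure at most $\pi2^{-j}$.

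For $c_1\le c_2\le c_3$, define

$$\Gamma(y;c_1,c_2,c_3)=\frac{(\min\{y,c_2\}-c_1)(c_3-\max\{y,c_2\})}{c_3-c_1}\quad\text{if }c_1<y<c_3,$$

and $\Gamma=0$ otherwise. This function is continuous and piecewise smooth, and its four partial derivatives are bounded by one in absolute value.

Take $c_1,c_3$ to be consecutive nodes of level $j$, and $c_2$ the intervening node of level $j+1$. This gives $2^j$ families that are $4\beta$-stable and have support of measure at most $\pi2^{-j}$. Apply Proposition 6 to each of them, with $q_j=q+2j$ in place of $q$. Apply it also, with $q$, to the $2\beta$-stable family $H_{\gamma_\pi}$, whose support has measure at most $\pi$. The total failure probability of these applications is at most

$$2\mathrm e^{-q}+\sum_{j\ge0}2^{j+1}\mathrm e^{-q-2j}\le5\mathrm e^{-q}.$$

Now fix $\gamma\in[Q_\pi,0)$. Let $H_\gamma^{(j)}$ be the piecewise linear interpolant of $\gamma\mapsto H_\gamma$ at the nodes of level $j$. Then $H_\gamma^{(0)}=(\gamma/\gamma_\pi)H_{\gamma_\pi}$ takes values in $[0,|\gamma|]$. If $[c_1,c_3]$ is an interval of level $j$ containing $\gamma$, direct calculation gives

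$$H^{(j)}_\gamma-H_\gamma=\Gamma(y;c_1,\gamma,c_3)\in[0,|\gamma|],\qquad H_\gamma^{(j)}-H_\gamma^{(j+1)}=\vartheta\,\Gamma(y;c_1,c_2,c_3),$$

where $\vartheta\in[0,1]$ is constant on $\Omega$. The first formula shows that each increment has supremum norm at most $|\gamma|$, and that $H_\gamma^{(j)}\to H_\gamma$ in $L_1(\mu)$.

Sum the bounds from Proposition 6, using the first entry of the minimum. This gives

$$|D_\sigma H_\gamma|\le C\sum_{j\ge0}\left(\beta\pi2^{-j}q_j+|\gamma|\sqrt{\frac{\pi2^{-j}q_j}{m}}\right)\le C\left(\beta\pi q+|\gamma|\sqrt{\frac{\pi q}{m}}\right).\qquad\square$$

### 7.4 Completing the Proof

Let $q$ be the least even integer with $q\ge\ln(34/\rho)$, so that $q\le6t$. Take $\pi$ as in Proposition 7. Draw all candidates independently from their class distributions. The sets $S$ and $S'$ selected by $\sigma$ and $-\sigma$ are then independent training sets. Given the candidates, the family $y_\sigma=\xi_S-z$ on $\Omega$ is $\beta$-stable.

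Apply Propositions 7 and 8 to this family. Apply Proposition 8 also to the family $\sigma\mapsto y_{-\sigma}$, which gives the same estimate for $D_{-\sigma}[y_\sigma-\gamma]^+$. All three conclusions hold with probability at least $1-17\mathrm e^{-q}$.

Suppose they hold, and that $\hat p\le p$ and $\bar a\beta t\le1/48$. Then $8q\bar a\beta\le1$. We may assume $\hat p<1$, since otherwise $\Delta\le0$. In particular, $\bar a>0$.

The right derivative of the objective in (2) at $\bar a$ is $P_\sigma[y_\sigma\mathbf 1\{y_\sigma>-1/\bar a\}]$, and it is nonnegative. Hence

$$\hat p=P_\sigma(y_\sigma>-1/\bar a)+\bar aP_\sigma\big[y_\sigma\mathbf 1\{y_\sigma>-1/\bar a\}\big]\ge P_\sigma(y_\sigma>-1/\bar a).$$

Since $\hat p\le p$ and $\hat p<1$, this gives $Q_p(y_\sigma;P_\sigma)\le-1/\bar a$. By Proposition 7, the number $\gamma=-1/\bar a+4q\beta$ lies in $[Q_\pi(y_\sigma;\mu),0)$. Put

$$f=\bar a[\xi_S-z-\gamma]^+,\qquad \mathcal E=p\,\bar a\beta q+\sqrt{\frac{Mpq}{m}}+\frac{Mq}{m}.$$

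The function $f$ is determined by $S$, takes values in $[0,M]$, and satisfies $P_\sigma f\le\hat p$. Using $\bar a|\gamma|\le1$, $\bar a\beta q\le1$ and $\pi\le16(p+q/m)$ in Proposition 8, we get

$$|P_{\pm\sigma}f-\mu f|\le C\big(\mathcal E+\sqrt{Mq\,\mu f/m}\big).$$

Since $\mathcal E\le2(p+Mq/m)$, the inequality for $P_\sigma$ implies $\mu f\le C(p+Mq/m)$. Both deviations are therefore at most $C\mathcal E$, and

$$P_{-\sigma}f\le\hat p+C\mathcal E. \tag{13}$$

It remains to remove $S'$. By Markov's inequality, outside a set of training samples of probability at most $34\mathrm e^{-q}\le\rho$, every $S$ satisfying our assumptions also satisfies (13) with conditional probability greater than $1/2$. Fix such an $S$, and let $L$ be the true mean of $f$.

The statistic $P_{-\sigma}f$ is an average of means of $m$ independent pairs from $S'$, one mean for each matching of the smaller class into the larger [6]. Its variance is therefore at most $ML/m$. By Chebyshev's inequality, $P_{-\sigma}f\ge L-\sqrt{2ML/m}$ with conditional probability at least $1/2$.

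This event meets (13), so $L\le\hat p+C\mathcal E+\sqrt{2ML/m}$. As above, this implies $L\le C(p+Mq/m)$, and then $L\le\hat p+C\mathcal E$. Finally, taking $a=1/|\gamma|$ in (1) gives

$$1-bAUC_z(h_S)\le\frac{L}{1-4q\bar a\beta}\le(1+8q\bar a\beta)(\hat p+C\mathcal E)\le\hat p+C\mathcal E.$$

Since $q\le6t$, this proves (7). □

## 8 Appendix C: Proofs of Propositions 3 and 4

By symmetry, assume $m=m^+$. In every construction, the negative class is a single point with score zero. For the RankSVM, we take $X^-=0$ and rescale so that $R=1$ and $\lambda=1/\kappa$. It suffices to attain the sampling terms and the stability term in separate examples, and then choose the example with the larger gap.

We use the following observation twice. Let $\bar X$ be the mean of the positive training points. The objective in (3) is at least $1-w^T\bar X+\lambda\|w\|^2$, with equality when all training scores are at most one. If the minimizer of this lower bound has all training scores at most one, it is therefore $w_S$.

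### 8.1 The Sampling Terms

Let $\hat\phi$ be the frequency, in $m$ independent trials, of an event with probability $\phi$. The reverse Chernoff bound of [7] states that

$$P\big(\hat\phi\le(1-\delta)\phi\big)\ge\exp(-9\delta^2m\phi)\qquad\text{if }\ 0<\delta,\phi\le\tfrac12\ \text{ and }\ \delta^2m\phi\ge3.$$

If $Mt/m<p$, apply it with $\phi=p/M$ and $\delta^2=t/(18m\phi)$. Otherwise, take $\phi=\min\{1/M,t/(4m)\}$ and use $P(\hat\phi=0)\ge\mathrm e^{-2m\phi}$. In both cases $\phi\le1/M$, and with probability at least $\mathrm e^{-t/2}\ge2\rho$,

$$\hat\phi\le p/M,\qquad M(\phi-\hat\phi)\ge c\min\Big\{1,\sqrt{Mpt/m}+Mt/m\Big\}. \tag{14}$$

For Proposition 3, use a fixed scoring function whose ranking error is $B/10$ with probability $\phi$ and $-1/A$ otherwise. On (14), the smallest minimizer in both (1) and (2) is $A$. The minima are $\phi(1+M/10)$ and $\hat\phi(1+M/10)\le p$, which gives the required gap.

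For Proposition 4, work in dimension one with the absolute value norm. Put $u=\min\{1,\kappa^{-1/2}\}$ and $v=10/M\le u$. Let $X^+$ take the values $u,v,-1$ with probabilities $(1-\phi)/2,(1-\phi)/2,\phi$.

Given (14), Chebyshev's inequality shows that the first two values each have frequency at least $1/5$ with probability at least $1-4/m\ge1/2$. Then $u/5\le\bar X\le u$. The observation gives $w_S=\kappa\bar X/2$, since $\kappa u^2/2\le1$.

Both objectives in (1) and (2) decrease strictly up to $a=1/(w_Sv)$ and are nondecreasing afterwards. Hence $\bar a\le10/(\kappa uv)=A$. The minima are again $\phi(1+M/10)$ and $\hat\phi(1+M/10)$, so (14) gives the required gap.

### 8.2 The Stability Term for General Algorithms

In both propositions, the stability term is at most $p$. If $pm<32t$, Section 8.1 already covers it. From now on, assume $pm\ge32t$, and put

$$k=\lfloor pm/16\rfloor\ge t,\qquad\phi=2k/m\in[p/16,p/8].$$

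A binomial variable $T$ with parameters $m,\phi$ has integer mean $2k$, which is also its median. By Chebyshev's inequality, $F:=P(T\le k)\le2/k\le1/4$.

The construction adapts the idea of a unique extreme feature from [3]. A positive point consists of independent Bernoulli$(\phi)$ variables $Y,Z_1,\dots,Z_d$, where $d=\lfloor1/F\rfloor$. Let $T_j$ count the training points with $Z_j=1$, and put $\ell=\lfloor t/8\rfloor$. The algorithm assigns scores so that

$$\xi_S=\frac{4Y-1}{A}+\sum_ju_jZ_j,\qquad u_j=\frac\beta4\min\Big\{\ell,\ \big[\min_{i\ne j}T_i-T_j\big]^+\Big\}.$$

At most one $u_j$ is nonzero, and a replacement changes each by at most $\beta/2$. Thus the algorithm is $\beta$-stable. Also $Au_j\le1$, so $\xi_S\le4/A\le B$.

The ratio

$$\frac{P(T=i-1)}{P(T=i)}=\frac{i(1-\phi)}{(m-i+1)\phi}$$

is at most $1/2$ for $1\le i\le k$, and at least $1/5$ for $k/2\le i\le k$. Hence $P(T=k-\ell)\ge5^{-\ell}F/2$. The probability that one count $T_j$ equals $k-\ell$ while all the others exceed $k$ is therefore

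$$d\,P(T=k-\ell)(1-F)^{d-1}\ge5^{-\ell}/(4\mathrm e).$$

Independently, the frequency of $Y=1$ lies in $[\phi/2,\phi]$ with probability at least $1/4$. Both events occur with probability at least $\mathrm e^{-t/4}/(16\mathrm e)\ge\rho$.

On these events, $u_j=\beta\ell/4$. Under both the true and the empirical distribution, the objective is affine and decreasing on $[0,A]$, since $\xi_S\ge-1/A$ and $5\phi<1$. Its right derivative at $A$ is at least $(3P(Y=1)-P(Z_j=1))/A\ge0$. Both minima are therefore attained at $A$.

The true minimum is $4\phi+Au_j\phi$, whereas $\hat p\le4\phi+Au_j\phi/2\le p$. Thus $\Delta\ge Au_j\phi/2\ge c\,pA\beta t$. This proves Proposition 3. □

### 8.3 The Stability Term for the RankSVM

Keep $\phi$ as in Section 8.2. Put $\tau=r/2$, and choose a finite $\nu\ge2$ with $m^{2/\nu}\le2$. For $w=(w_0,w')\in\mathbb R\times\mathbb R^d$, define

$$\|w\|^2=w_0^2+\tau\|w'\|_2^2+(1-\tau)\|w'\|_\nu^2.$$

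This function is differentiable. It is $r$-strongly convex, because its last term is convex and its first two terms form a quadratic that is at least $\tau\|w\|^2$. Put

$$K=\tau m+(1-\tau)m^{2/\nu}\le3rm,\qquad\theta^2=\frac4{A\kappa}\le\frac25,\qquad b^2=\min\Big\{\frac12,\frac K{A\kappa}\Big\}.$$

Let $X^+=(\theta Y,bV)$, where $Y\in\{\pm1\}$ equals $-1$ with probability $\phi$, and $V$ is an independent, uniformly chosen standard basis vector of $\mathbb R^d$. Since $\|w\|^2\ge w_0^2+(w'_j)^2$ for every $j$, the dual norm of $X^+$ is at most $\sqrt{\theta^2+b^2}\le1$.

Take $d$ large. With probability at least $1/4\ge\rho$, the training values of $V$ are distinct and the frequency $\hat\phi$ of $Y=-1$ is at most $\phi$.

On this event, we minimize $1-w^T\bar X+\lambda\|w\|^2$. By uniqueness and symmetry, $w'$ is constant on the observed coordinates and zero elsewhere. Its nonzero value is $\kappa b/(2K)$, and $w_0=\kappa\theta(1-2\hat\phi)/2$. The training scores are $Yu+s$, where

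$$u=\frac{2(1-2\hat\phi)}A\in\Big[\frac1A,\frac2A\Big],\qquad s=\min\Big\{\frac{\kappa}{4K},\frac1{2A}\Big\}.$$

These scores are at most one, so this minimizer is $w_S$. It follows that

$$\bar a=\frac1{u+s}\le A,\qquad\hat p=\frac{2\hat\phi u}{u+s}\le p.$$

A new point has an unobserved value of $V$ with probability $1-m/d$, and its score is then $Yu$. Since $\min_{a\ge0}E[1-aYu]^+=2\phi$, the true bPOE is at least $2\phi(1-m/d)$. For $d$ sufficiently large,

$$\Delta\ge2\phi\Big(\frac{s}{u+s}-\frac md\Big)\ge\frac{\phi As}{2}\ge c\,p\,\frac{A\kappa}{rm},$$

where the last step uses $K\le3rm$ and $A\kappa\le rm$. This proves Proposition 4. □

## References

1. Bousquet O, Elisseeff A (2002) Stability and generalization. Journal of Machine Learning Research 2:499–526
2. Bousquet O, Klochkov Y, Zhivotovskiy N (2020) Sharper bounds for uniformly stable algorithms. In: Conference on Learning Theory, pp 610–626
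3. Dewasurendra P (2026) The sharp tail of uniform stability. arXiv:2608.24098
4. Feldman V, Vondrák J (2019) High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In: Conference on Learning Theory
5. Good IJ (1960) Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. Proceedings of the Cambridge Philosophical Society 56:367–380
6. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13–30
7. Klein P, Young NE (2015) On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM Journal on Computing 44(4):1154–1172
8. Klochkov Y, Zhivotovskiy N (2021) Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In: Advances in Neural Information Processing Systems 34
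9. Lei Y, Ledent A, Kloft M (2020) Sharper generalization bounds for pairwise learning. In: Advances in Neural Information Processing Systems 33
10. Liu T, Lugosi G, Neu G, Tao D (2017) Algorithmic stability and hypothesis complexity. In: International Conference on Machine Learning
11. Nguyen-Cung T, Nguyen BT (2026) Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870
12. Nguyen-Cung T, Nguyen BT (2026) Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677
13. Norton M, Uryasev S (2019) Maximization of AUC and Buffered AUC in binary classification. Mathematical Programming 174:575–612
14. Ramer R (1974) On nonlinear transformations of Gaussian measures. Journal of Functional Analysis 15:166–187
15. Zhang T (2003) Leave-one-out bounds for kernel methods. Neural Computation 15(6):1397–1437
16. Zhivotovskiy N (2017) Optimal learning via local entropies and sample compression. In: Conference on Learning Theory
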